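\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Optimal Rates for the Error MAD in Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how well the median absolute deviation (MAD) of the
errors can be estimated in isotonic regression. We assume a bounded trend,
distinct fixed observation points, and i.i.d.\ errors whose density is
symmetric, bounded, bounded away from zero on its central part, and H\"older of
order $\alpha\in[0,1]$. \'Alvarez and Yohai conjectured that the MAD of the
L$_1$ isotonic residuals converges at rate $n^{-1/2}$. For the smallest L$_1$
fit we prove this when $\alpha\geq1/2$, and for each $\alpha<1/2$ we give a
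counterexample in which the rate is exactly $n^{-(1+\alpha)/3}$. Finally we show
that other estimators can gain only a logarithmic factor: for $\alpha<1/2$ the
minimax rate is exactly $(n\log^2n)^{-(1+\alpha)/3}$.
\end{abstract}

\section{Introduction}

Suppose that at fixed points $0\leq t_1<\dots<t_n\leq1$ we observe
\begin{equation}
x_i=\mu(t_i)+u_i,\label{model}
\end{equation}
where the trend $\mu$ is non-decreasing and the errors are i.i.d.\ with
distribution function $G$ and symmetric density $g$. The \emph{MAD} of the errors
is the median of $|u_i|$, that is, $q=q(g)=G^{-1}(3/4)$.

\'Alvarez and Yohai (2011) estimate $\mu$ by isotonic M-estimators, which need a
preliminary scale. Their asymptotic theory assumes, in Condition A6, that this
scale converges faster than $n^{-1/3}$. They discuss two candidates. One is the
difference-based estimator of Ghement, Ruiz and Zamar (2008). The other, meant
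to cover discontinuous trends, is $\hat q_n/\Phi^{-1}(3/4)$, where
\begin{equation}
\hat q_n=\text{median}\left(|x_1-\hat\mu_1|,\dots,|x_n-\hat\mu_n|\right)\label{mad}
\end{equation}
and $\hat\mu$ is the L$_1$ isotonic fit studied by Wang and Huang (2002). We call
$\hat q_n$ the \emph{residual MAD}. In their Remark 5 they conjecture that it
converges to $q$ at rate $n^{-1/2}$.

In this paper we settle the conjecture and find the best rate that any estimator
of $q$ can have. We fix $M\geq10$ and $0\leq\alpha\leq1$, and denote by
$\mathcal P_\alpha$ the set of pairs $(\mu,g)$ with the following properties.

\begin{description}
\item[B1] The function $\mu:[0,1]\to[0,1]$ is non-decreasing.
\item[B2] The density $g$ is symmetric, $g\leq M$ everywhere, and $g\geq1/M$ on $[0,2q]$.
\item[B3] $|g(x)-g(y)|\leq M|x-y|^\alpha$ for all $x\neq y$.
\end{description}

For $\alpha=0$, B3 follows from B2. Our results give the following worst-case
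rates over $\mathcal P_\alpha$, in probability. Each is exact up to constant
factors, and $\hat\mu$ is taken to be the smallest L$_1$ fit.
\[
\begin{tabular}{lcc}\hline
& $0\leq\alpha<1/2$ & $1/2\leq\alpha\leq1$\\\hline
Residual MAD & $n^{-(1+\alpha)/3}$ & $n^{-1/2}$\\
Best estimator & $(n\log^2n)^{-(1+\alpha)/3}$ & $n^{-1/2}$\\\hline
\end{tabular}
\]
The lower bound has a simple cause. A periodic ripple in $g$ moves the MAD, and
the sign of the ripple can be reversed by moving the trend half a period. If the
trend jumps by random multiples of the period, the data cannot reveal whether
this has been done.

Root-$n$ estimators of the error distribution were obtained for smooth trends by
Akritas and Van Keilegom (2001) and by M\"uller, Schick and Wefelmeyer (2004).
The latter assume a twice continuously differentiable trend and a Lipschitz
error density. Under shape restrictions, Meyer and Woodroofe (2000) estimated
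the variance of normal errors. The effect of a rough trend on variance
estimation was determined by Wang, Brown, Cai and Levine (2008) and by Shen,
Gao, Witten and Han (2020). We know of no published rate for (\ref{mad}), and of
no published lower bound slower than $n^{-1/2}$ for $q$ in model (\ref{model}).

Two general devices that we use come from the theory of non-smooth functionals
(Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). They are priors with
matching moments for the lower bound, and unbiased estimation of an
approximating polynomial for the upper bound. What is specific to our problem is
the ripple, and a polynomial in local means at many scales which exploits
monotonicity to reach the exact logarithmic factor.

The rest of the paper is arranged as follows. In Section \ref{sec:mad} we bound
the error of the residual MAD. In Section \ref{sec:ex} we give the
counterexample. In Section \ref{sec:low} we state the lower bound for all
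estimators, and in Section \ref{sec:opt} we construct an estimator which attains
it. The proofs are collected in the Appendix, Section \ref{sec:app}.

\section{The Residual MAD}\label{sec:mad}

The minimizer of $\sum|x_i-m_i|$ over $m_1\leq\dots\leq m_n$ need not be unique.
There is always a coordinatewise smallest one, given by
\begin{equation}
\hat\mu_i=\max_{a\leq i}\min_{b\geq i}\ \text{med}^-(x_a,\dots,x_b),\label{minmax}
\end{equation}
where med$^-$ is the lower median (see, e.g., M\"osching and D\"umbgen, 2020).
We use this version throughout. In (\ref{mad}) any sample median may be used.

\begin{theorem}\label{thm:mad}
Let $\hat q_n$ be defined by (\ref{mad}) and (\ref{minmax}).
\begin{description}
\item[(a)] For $0\leq\alpha\leq1$, uniformly over $\mathcal P_\alpha$,
\[
\hat q_n-q=O_P\left(n^{-1/2}+n^{-(1+\alpha)/3}\right).
\]
\item[(b)] If $(\mu,g)\in\mathcal P_\alpha$ with $\alpha>1/2$, then
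$n^{1/2}(\hat q_n-q)\Rightarrow\mathrm N\left(0,[4g(q)]^{-2}\right)$.
\item[(c)] If $(\mu,g)\in\mathcal P_0$ and $g$ is continuous, then
$\hat q_n-q=o_P(n^{-1/3})$.
\end{description}
\end{theorem}

\begin{remark}
The limit in (b) is that of the median of the unobserved $|u_i|$. Part (c)
verifies Condition A6 of \'Alvarez and Yohai (2011), so under its assumptions the
residual MAD may be used in their M-estimators even when it is not root-$n$
consistent. Since $\hat q_n$ is location invariant and scale equivariant, the
theorem extends to every bounded non-decreasing trend.
\end{remark}

\section{A Counterexample}\label{sec:ex}

For $0\leq\alpha<1/2$ put $\beta=(3-\alpha)/20$ and
\[
g_\alpha(x)=
\begin{cases}
\dfrac15+\dfrac{1+\alpha}{20}\,\sign(1-|x|)\,\bigl|1-|x|\bigr|^\alpha & \text{if }|x|\leq2,\\[2mm]
\beta\exp\{-10\beta(|x|-2)\} & \text{if }|x|>2.
\end{cases}
\]
This is a unimodal density with $q=1$ which satisfies B2 and B3.

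\begin{theorem}\label{thm:ex}
Let $0\leq\alpha<1/2$, $t_i=i/n$, $\mu(t)=t$ and $g=g_\alpha$. Then the estimator
defined by (\ref{mad}) and (\ref{minmax}) satisfies
\[
\lim_{\lambda\downarrow0}\ \liminf_{n\to\infty}\
\Prob\left(\hat q_n-q>\lambda n^{-(1+\alpha)/3}\right)=1.
\]
\end{theorem}

For $\alpha>0$ this model meets all the conditions that \'Alvarez and Yohai
impose on the design, the trend and the errors. Thus the conjecture fails at a
single fixed model with a linear trend.

\section{A Lower Bound for All Estimators}\label{sec:low}

From now on we write
\[
r_n=(n\log^2n)^{-(1+\alpha)/3}.
\]

\begin{theorem}\label{thm:low}
Let $0\leq\alpha\leq1$. There exists $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\bar q_n}\ \sup_{(\mu,g)\in\mathcal P_\alpha}
\Prob\left(|\bar q_n-q(g)|\geq c\max(r_n,n^{-1/2})\right)\geq\frac14,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{remark}
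The densities in the proof are analytic and have normal tails. Taking $\alpha=0$
we see that, uniformly over the models with continuous density in
$\mathcal P_0$, no estimator of $q$ satisfies Condition A6 with an exponent
larger than $1/3$.
\end{remark}

\begin{remark}
The trends in the proof are step functions, and we claim no such bound when the
trend is known to be smooth. The bound also concerns the MAD and not every
measure of scale. For instance, if $\E u_i^4<\infty$, then under B1 the statistic
$\sum(x_{i+1}-x_i)^2/(2n)$ estimates the variance at rate $n^{-1/2}$.
\end{remark}

\section{An Estimator with the Optimal Rate}\label{sec:opt}

Let $F(y)=2G(y)-1$, $y\geq0$, be the distribution function of $|u_i|$. By
symmetry and B3,
\begin{equation}
\left|\Prob(|u_i+d|\leq y)-F(y)\right|=|G(y+d)+G(y-d)-2G(y)|\leq2M|d|^{1+\alpha}.\label{second}
\end{equation}
It would therefore be enough to centre $x_i$ at a level $z$ within
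$(n\log^2n)^{-1/3}$ of $\mu(t_i)$, but the trend cannot be estimated that
accurately. Instead we average over all levels $z$, with signed random weights
whose \emph{expectations} are concentrated at that scale. The weights come from
the following polynomial. Put $\mathcal K(x)=[\sin(x/4)/(x/4)]^4$.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_0$ with the following property. For every
sufficiently large integer $J$ and $L=16^J$ there are a real polynomial
$P(a)=\sum_kc_ka_0^{k_0}\cdots a_J^{k_J}$ and a function $\Pi(a)$ with values in
$[0,1]$ such that
\begin{description}
\item[(i)] $P$ has degree at most $20L2^{-j}$ in $a_j$, and $\sum_k|c_k|\leq e^{C_0L}$;
\item[(ii)] if $-1\leq a_0\leq\dots\leq a_J\leq1$, then
$|P(a)-\Pi(a)\mathcal K(La_J)|\leq L^{-4}$;
\item[(iii)] if moreover $a_j-a_{j-1}\leq4^{-j}$ for $1\leq j\leq J$, then $\Pi(a)\geq1/2$.
\end{description}
\end{lemma}

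Thus $P$ resolves $a_J$ to within $1/L$, although its degree in $a_J$ is only of
order $L^{3/4}$. This matters because $a_J$ will be a mean over a short window,
and its high powers are costly to estimate.

Let $\gamma>0$ be a small constant and $\Gamma$ a large one. Let $L=16^J$ be the
largest power of 16 not exceeding $\gamma\log n$, and put
\[
h=\lceil n^{2/3}L^{-5/3}\rceil,\qquad\ell=hL^2,\qquad
R=\Gamma(L/n)^{1/3},\qquad\eta=R/L.
\]
Then $\eta^{1+\alpha}$ is of order $r_n$. Split the sample into $x_i'=x_{2i-1}$
and $x_i''=x_{2i}$, $1\leq i\leq n/2$. The $b$th \emph{frame} starts at index
$bh+1$ and consists of consecutive windows
\[
I_-,\ I_0,\ I_1,\dots,I_J,\ I_+\qquad\text{with}\qquad
|I_\pm|=\ell,\quad|I_j|=256^{-j}\ell.
\]
In particular $|I_J|=h$. We use all the frames $b=0,\dots,B-1$ that fit in the
sample.

Given a frame and a level $z\in[-1,2]$, let $s_i=1$ if $x_i'>z$ and $s_i=-1$
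otherwise. Let $U_{j,k}$ be the average of $\prod_{i\in S}s_i$ over the subsets
$S\subset I_j$ of size $k$. Let $\chi$ be the indicator that the averages of the
$s_i$ over $I_-$ and over $I_+$ both lie in $[-R/2,R/2]$. Define
\[
W_b(z)=\chi\hat P,\qquad\hat P=\sum_kc_k\prod_{j=0}^JR^{-k_j}U_{j,k_j},\qquad
Q_b(z,y)=\frac1h\sum_{i\in I_J}1(|x_i''-z|\leq y),
\]
and estimate $F(y)$ by
\[
\tilde F(y)=\frac{\sum_b\int_{-1}^2W_b(z)Q_b(z,y)\,dz}{\sum_b\int_{-1}^2W_b(z)\,dz}.
\]
Finally, let $\tilde q_n$ be the smallest minimizer of $|\tilde F(y)-1/2|$ among
the multiples $y$ of $r_n$ with $|y-\hat q_n|\leq r_n\log^2n$. If any of these
quantities is undefined, put $\tilde q_n=\hat q_n$.

\begin{theorem}\label{thm:opt}
Let $0\leq\alpha<1/2$. There exist $\gamma$, $\Gamma$ and $C$, depending only on
$\alpha$ and $M$, such that
\[
\lim_{n\to\infty}\ \sup_{(\mu,g)\in\mathcal P_\alpha}\Prob\left(|\tilde q_n-q(g)|>Cr_n\right)=0.
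\]
\end{theorem}

\begin{remark}
By Theorems \ref{thm:mad}--\ref{thm:opt}, for $\alpha<1/2$ the worst-case error
of the residual MAD can be reduced by a factor of order
$(\log n)^{2(1+\alpha)/3}$ and by no more. The estimator $\tilde q_n$ serves to
identify this limit. It depends on $\alpha$ and $M$, and its constants are far
too large for practical use.
\end{remark}

\section{Appendix}\label{sec:app}

We write $\mu_i=\mu(t_i)$. The letters $c,C$ denote positive constants which
depend only on $\alpha$ and $M$, and $n$ is assumed to be larger than such a
constant. From B2 we have $1/(4M)\leq q\leq M/4$, and
\begin{align}
c|x|\leq|2G(x)-1|&\leq2M|x|&&\text{for }|x|\leq2,\label{lin}\\
2|y-q|/M\leq|F(y)-1/2|&\leq2M|y-q|&&\text{for }0\leq y\leq2q.\label{inv}
\end{align}
We use Hoeffding's (1963) inequality in maximal form: if the $\xi_i$ are
independent and centred, each with range in an interval of length 2, then
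$\Prob(\max_{j\leq k}\sum_{i\leq j}\xi_i\geq y)\leq e^{-y^2/(2k)}$ for $y>0$.

\subsection{Proof of Theorem \ref{thm:mad}}

Let $e_i\in\{-1,0,1\}$ be the sign of $x_i-\hat\mu_i$, and let $Z$ be the number
of zero residuals. Let $\mu_i^*$ be $\hat\mu_i$ truncated to $[-1,2]$, and put
\[
d_i=\mu_i^*-\mu_i,\qquad v_i=e_id_i.
\]
Then $|d_i|\leq2$, and $d_i=\hat\mu_i-\mu_i$ whenever $|d_i|<1$.

Every block of equal fitted values contains a zero residual. Otherwise the L$_1$
criterion would be locally linear in the common value, hence locally constant,
and that value could be lowered. The $x_i$ are almost surely distinct, so each
block contains exactly one zero residual, and $Z$ is the number of blocks.

We need two lemmas. The bound on $Z$ in the first one adapts to the L$_1$ fit the
integration by parts used by Meyer and Woodroofe (2000) for least squares.

\begin{lemma}\label{lem:fit}
Assume B1 and B2. Then $\E\sum d_i^2+\E Z+\E\left|\sum v_i\right|\leq Cn^{1/3}$.
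\end{lemma}

\noindent\textbf{Proof.} For $\theta\in[-1,2]$ and a possibly empty final segment
$U$ of $\{1,\dots,n\}$, put $D_i=1(i\in U)-1(\mu_i>\theta)$. The non-zero $D_i$
have a common sign and form a run adjacent to the place where $\mu_i$ crosses
$\theta$. For each $\theta$ let $\xi_i(\theta)$ be variables as in Hoeffding's
inequality. For $\kappa>0$ put
\[
Y(\theta)=\max_U\sum_i\bigl[\xi_i(\theta)D_i-\kappa|D_i|\,|\mu_i-\theta|\bigr].
\]
We first show that
\begin{equation}
\int_{-1}^2\E Y(\theta)\,d\theta\leq C_\kappa n^{1/3}.\label{Y}
\end{equation}
Let $S_k(\theta)$ be the maximum of $\sum\xi_iD_i$ over the $U$ with
$\sum|D_i|\leq4k$, so that $\Prob(S_k>y)\leq2e^{-y^2/(8k)}$. Let
$\omega_k(\theta)$ be the $k$th smallest of the numbers $|\mu_i-\theta|$. If
$\sum|D_i|\geq2k$, then $\sum|D_i||\mu_i-\theta|\geq k\omega_k$. Hence, with
$k_0=\lceil n^{2/3}\rceil$ and $k$ running over $k_0,2k_0,4k_0,\dots$ up to $n$,
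\[
\E Y\leq\E S_{k_0}+\sum_k\E(S_k-\kappa k\omega_k)_+
\leq Ck_0^{1/2}+C\sum_kk^{1/2}e^{-\kappa^2k\omega_k^2/8}.
\]
Since $\int\#\{i:|\mu_i-\theta|\leq y\}\,d\theta\leq2ny$, the set
$\{\theta:\omega_k\leq y\}$ has measure at most $2ny/k$. The integral of the
$k$th term is therefore at most
$Ck^{1/2}(2n/k)\int_0^\infty e^{-\kappa^2ky^2/8}dy=C_\kappa n/k$. Summing over
$k$ gives (\ref{Y}).

Now let $s_i(\theta)=1$ if $x_i>\theta$ and $-1$ otherwise. We have
$\text{med}^-(x_a,\dots,x_b)>\theta$ if and only if $\sum_{i=a}^bs_i(\theta)>0$.
So by (\ref{minmax}) the set $\{i:\hat\mu_i>\theta\}$ maximizes
$\sum_{i\in U}s_i(\theta)$ over final segments. Let $D_i(\theta)$ correspond to
this set. Then $X(\theta)=\sum s_i(\theta)D_i(\theta)\geq0$, and
\[
\int_{-1}^2D_i\,d\theta=d_i,\qquad\int_{-1}^2|D_i|\,|\mu_i-\theta|\,d\theta=d_i^2/2.
\]
By (\ref{lin}), $D_i\,\E s_i\leq-c|D_i||\mu_i-\theta|$. Applying (\ref{Y}) with
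$\xi_i=s_i-\E s_i$ and $\kappa=c/2$ we get
\begin{equation}
\E\int_{-1}^2X\,d\theta+\frac c4\,\E\sum d_i^2\leq Cn^{1/3}.\label{X}
\end{equation}
Applying (\ref{Y}) with $\xi_i=\sign(u_i)$, and using (\ref{X}), we also get
$\E\sum\sign(u_i)d_i\leq Cn^{1/3}$.

To bound $Z$, condition on all errors except $u_i$. By (\ref{minmax}), $d_i$ is
obtained from $u_i$ and constants by taking maxima and minima. Hence it equals
$u_i$ truncated to some interval $[a,b]$, that is,
$d_i=a+\int_a^b1(u_i>y)\,dy$. By symmetry the conditional mean of
$\sign(u_i)d_i$ is $\int_a^b[1-G(|y|)]\,dy$. Put $c_*=1/(8M)\leq q/2$. If $e_i=0$
and $|d_i|<c_*$, then $u_i\in[a,b]\cap(-c_*,c_*)$. On that set
$g(y)\leq4M[1-G(|y|)]$. Therefore
\[
\E Z\leq4M\,\E\sum\sign(u_i)d_i+c_*^{-2}\,\E\sum d_i^2\leq Cn^{1/3}.
\]

If $D_i=1$ then $\hat\mu_i>\theta$ and $e_i\leq s_i$. If $D_i=-1$ then
$\hat\mu_i\leq\theta$ and $e_i\geq s_i$. Thus $e_iD_i\leq s_iD_i$, and
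$\sum v_i\leq\int_{-1}^2X\,d\theta$. On the other hand,
$\hat\mu-td=(\hat\mu-t\mu^*)+t\mu$ is non-decreasing for $0\leq t\leq1$. The
right derivative at $t=0$ of the L$_1$ criterion along this path is
$\sum v_i+\sum_{e_i=0}|d_i|$, and it must be non-negative. So
$\sum v_i\geq-2Z$, and the lemma follows. $\square$

\medskip
Let $\hat F_n$ and $F_n$ be the empirical distribution functions of the
$|x_i-\hat\mu_i|$ and of the $|u_i|$.

\begin{lemma}\label{lem:exp}
Assume B1 and B2. For every $y\geq q/2$,
\[
\E\Bigl|\hat F_n(y)-F_n(y)-\frac2n\sum_i[G(y+v_i)-G(y)]\Bigr|\leq Cn^{-2/3}.
\]
\end{lemma}

\noindent\textbf{Proof.} Move the observations with $e_i\neq0$ in any way that
preserves the signs of $x_i-\hat\mu_i$. Near $\hat\mu$ the L$_1$ criterion
changes only by a constant, so by convexity $\hat\mu$ is still a minimizer. It is
still the smallest one. Indeed, the segment from $\hat\mu$ to a smaller minimizer
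would contain, near $\hat\mu$, smaller minimizers of the original criterion.

Fix the blocks and the signs $e_i$, and let $j(i)$ be the index of the zero
residual in the block of $i$. By the invariance just proved, the event that these
blocks and signs occur is the intersection of an event which depends only on
$(x_j:e_j=0)$ with the events $\{e_i(x_i-x_{j(i)})>0\}$, $e_i\neq0$. Let
$\mathcal F$ be generated by $\hat\mu$ and the signs. It follows that, given
$\mathcal F$, the variables $e_iu_i$ with $e_i\neq0$ are independent, and
$e_iu_i$ has the law $G$ conditioned to exceed $e_i(\hat\mu_i-\mu_i)$.

Put $\zeta_i=1(|x_i-\hat\mu_i|\leq y)-1(|u_i|\leq y)$. By Lemma \ref{lem:fit}, the
expected number of indices with $e_i=0$ or $|d_i|\geq c_*$ is at most
$Cn^{1/3}$, so these indices may be ignored. For the others,
$|x_i-\hat\mu_i|=e_iu_i-v_i$, $v_i>-y$ and $1-G(v_i)\geq1/4$. Hence
\[
\E(\zeta_i|\mathcal F)=\frac{G(y+v_i)-G(y)}{1-G(v_i)}=2[G(y+v_i)-G(y)]+O(d_i^2)
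\]
and $\E(\zeta_i^2|\mathcal F)\leq C|d_i|$. Lemma \ref{lem:fit} gives
$\E\sum|d_i|\leq Cn^{2/3}$. By conditional independence, the sum of the
$\zeta_i-\E(\zeta_i|\mathcal F)$ over these indices has second moment at most
$Cn^{2/3}$. Dividing the sum by $n$ completes the proof. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:mad}.} By B3,
$|G(y+v)-G(y)-g(y)v|\leq M|v|^{1+\alpha}$. By Lemma \ref{lem:fit} and Jensen's
inequality, $n^{-1}\E\sum|v_i|^{1+\alpha}\leq Cn^{-(1+\alpha)/3}$ and
$n^{-1}\E|\sum v_i|\leq Cn^{-2/3}$. So Lemma \ref{lem:exp} gives
\begin{equation}
\sup_{y\geq q/2}\E|\hat F_n(y)-F_n(y)|\leq Cn^{-(1+\alpha)/3}.\label{oracle}
\end{equation}
Note also that
\begin{equation}
\hat F_n(y)>1/2\ \text{ implies }\ \hat q_n\leq y,\qquad
\hat F_n(y)<1/2\ \text{ implies }\ \hat q_n>y.\label{switch}
\end{equation}
Let $\delta_n=n^{-1/2}+n^{-(1+\alpha)/3}$ and take $y=q\pm\lambda\delta_n$. We have
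$\E|F_n(y)-F(y)|\leq n^{-1/2}$. Then (\ref{inv}), (\ref{oracle}), (\ref{switch})
and Markov's inequality give $\Prob(|\hat q_n-q|>\lambda\delta_n)\leq C/\lambda$
whenever $\lambda\delta_n\leq q/2$. This proves (a).

If $\alpha>1/2$, then (\ref{oracle}) and the central limit theorem give
\[
n^{1/2}\bigl[\hat F_n(q+\lambda n^{-1/2})-1/2\bigr]\Rightarrow\mathrm N(2g(q)\lambda,1/4)
\]
for every real $\lambda$, and (b) follows from (\ref{switch}).

If $g$ is continuous, then for every $\varepsilon>0$ there is a constant
$C_{\varepsilon,g}$ such that
$|G(y+v)-G(y)-g(y)v|\leq\varepsilon|v|+C_{\varepsilon,g}v^2$ for
$q/2\leq y\leq2q$. On this range the bound in (\ref{oracle}) becomes
$o(n^{-1/3})$, and the argument for (a) gives (c). $\square$

\subsection{Proof of Theorem \ref{thm:ex}}

For $|v|\leq1$ we have $G(1+v)-G(1)=v/5-|v|^{1+\alpha}/20$. For $|v|\leq2$ the
same formula holds with an error $O(v^2)$. Let $y=1+\lambda n^{-(1+\alpha)/3}$.
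Then
\begin{gather*}
G(y+v)-G(y)\leq G(1+v)-G(1)+M(y-1),\\
F_n(y)\leq1/2+2M(y-1)+O_P(n^{-1/2}).
\end{gather*}
Lemmas \ref{lem:fit} and \ref{lem:exp} now give
\begin{equation}
\hat F_n(y)\leq\frac12+4M\lambda n^{-(1+\alpha)/3}
-\frac1{10n}\sum|v_i|^{1+\alpha}+O_P(n^{-1/2}).\label{cex}
\end{equation}
Put $\tau=1/(8Z)$. Since $\mu_i=i/n$, each block contains at most $2n\tau+1$
indices with $|d_i|<\tau$. Hence at most $n/4+2Z$ indices have $|v_i|<\tau$. If
$Z\leq n/8$, it follows that
\[
\frac1n\sum|v_i|^{1+\alpha}\geq\frac12(8Z)^{-(1+\alpha)}.
\]
By Lemma \ref{lem:fit}, $Z=O_P(n^{1/3})$. Also $n^{-1/2}=o(n^{-(1+\alpha)/3})$. So
for $\lambda$ small and $n$ large, the right hand side of (\ref{cex}) is less than
$1/2$ with probability as close to one as we wish. The theorem follows from
(\ref{switch}). $\square$

\subsection{Proof of Theorem \ref{thm:low}}

We use the usual testing bound. Suppose two priors on $\mathcal P_\alpha$ give $q$
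the values $q_1$ and $q_2$, and the resulting laws of the sample are at total
variation distance at most $1/2$. Then every estimator errs by at least
$|q_1-q_2|/2$ with probability at least $1/4$ at some point of
$\mathcal P_\alpha$. Taking $\mu=0$ and normal errors with standard deviations $1$
and $1+n^{-1/2}/4$ gives the term $n^{-1/2}$. It remains to obtain $r_n$.

\emph{The densities.} Let $\varphi$ be the standard normal density,
$q_*=\Phi^{-1}(3/4)$ and $K=2\lceil\log_2n\rceil$. In this proof $\eta$ is the
largest number not exceeding $(2nK^2)^{-1/3}$ with $q_*/\eta\in\mathbb Z+1/4$.
Then $\eta^{1+\alpha}$ is of order $r_n$. Put $\varepsilon=\eta^\alpha/10$,
$\xi=\varepsilon e^{-2\pi^2/\eta^2}$ and
\[
g_\pm(x)=\varphi(x)\,\frac{1\pm\varepsilon\cos(2\pi x/\eta)}{1\pm\xi}.
\]
These are symmetric densities bounded by 1. Two integrations by parts give
\[
\int_0^{q_*}\varphi(x)\cos(2\pi x/\eta)\,dx=\frac{\eta\varphi(q_*)}{2\pi}+O(\eta^2).
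\]
Hence $q(g_\pm)\to q_*$ and $q(g_-)-q(g_+)\geq c\eta^{1+\alpha}$. Condition B2
holds because $0.9\,\varphi(2q_*)>0.14$. Condition B3 holds because $\varphi(x)$
and $\varepsilon\cos(2\pi x/\eta)$ are both bounded by $1$ and have H\"older
constants of order $\alpha$ less than 1.

\emph{The trends.} Cut the indices into consecutive groups $b=0,1,\dots$ of size
$N=\lceil nK\eta\rceil$, the last one possibly shorter. On group $b$ put
\[
\mu_i=\eta(bK+V_b)/2,
\]
where the $V_b$ are independent binomial $(K,1/2)$ variables. With the density
$g_+$ we condition every $V_b$ to be even, and with $g_-$ to be odd. These
sequences are non-decreasing and lie between $0$ and
$\lceil n/N\rceil K\eta/2\leq1$, so they extend to trends satisfying B1.

\emph{The distance.} Since $K$ is even, $\mu_i\in\eta\mathbb Z$ in the first case
and $\mu_i\in\eta(\mathbb Z+1/2)$ in the second. In both cases
\[
(1\pm\xi)\,g_\pm(x-\mu_i)=\varphi(x-\mu_i)\,w(x),\qquad
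w(x)=1+\varepsilon\cos(2\pi x/\eta),
\]
with the \emph{same} factor $w$. Consider a group of $m\leq N$ observations. After
a translation by a multiple of $\eta$ we may take $b=0$. Let $p_\pm$ be its two
marginal densities, and for complex $\zeta$ let
$f_\zeta(x_1,\dots,x_m)=\prod_i\varphi(x_i-\zeta)w(x_i)$. Then
\begin{equation}
(1+\xi)^mp_+-(1-\xi)^mp_-=2^{1-K}\sum_{j=0}^K(-1)^j\binom Kjf_{j\eta/2}.\label{diff}
\end{equation}
We have $|\varphi(x-\zeta)|=\varphi(x-\operatorname{Re}\zeta)e^{(\operatorname{Im}\zeta)^2/2}$, so
\[
\|f_\zeta\|_1\leq(1+\xi)^Ne^{N(\operatorname{Im}\zeta)^2/2}\leq2e^{N(\operatorname{Im}\zeta)^2/2}.
\]
Cauchy's formula on circles of radius $(K/N)^{1/2}$ gives, for real $\theta$,
\[
\|\partial_\theta^Kf_\theta\|_1\leq2K!\,(N/K)^{K/2}e^{K/2}\leq2(eKN)^{K/2}.
\]
The sum in (\ref{diff}) is a $K$th difference with step $\eta/2$. It is therefore
$(\eta/2)^K$ times an average of $K$th derivatives. Since
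$\eta^2KN\leq2nK^2\eta^3\leq1$, the L$_1$ norm of (\ref{diff}) is at most
\[
4\left(e\eta^2KN/16\right)^{K/2}\leq4\cdot2^{-K}\leq4n^{-2}.
\]
Thus $\|p_+-p_-\|_1\leq4n^{-2}+Cm\xi$. The groups are independent, so the two
laws of the whole sample are at L$_1$ distance at most $4/n+Cn\xi\to0$. The
testing bound completes the proof. $\square$

\subsection{Proof of Lemma \ref{lem:poly}}

Put $\delta_0=a_0+1$ and $\delta_j=a_j-a_{j-1}$ for $j\geq1$. In (ii) all
$\delta_j$ lie in $[0,2]$, and their sum is $a_J+1$. Let $A_j=4^{-j}$, so that
$LA_j\geq L^{1/2}$, and define
\[
\pi_j(\delta)=\Phi\bigl((3A_j-\delta)(L/A_j)^{1/2}\bigr),\qquad
\Pi(a)=\prod_{j=0}^J\pi_j(\delta_j).
\]
In (iii) we have $\delta_j\leq2A_j$ for all $j\geq0$. Hence
$\Pi(a)\geq\Phi(L^{1/4})^{J+1}\geq1/2$ for large $J$.

The kernel $\mathcal K$ is the characteristic function of a probability measure
$\nu$ on $[-1,1]$, the law of a sum of four independent uniform variables on
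$[-1/4,1/4]$. Therefore
\begin{equation}
\Pi(a)\mathcal K(La_J)=\int e^{-\mathrm i\omega L}\prod_{j=0}^Jf_{j,\omega}(\delta_j)\,\nu(d\omega),
\qquad f_{j,\omega}(\delta)=\pi_j(\delta)e^{\mathrm i\omega L\delta}.\label{fourier}
\end{equation}
Fix $j$ and $\omega$, write $A=A_j$, and expand
$f_{j,\omega}(\delta)=\sum_kb_kT_k(1-\delta)$ on $[0,2]$ in Chebyshev polynomials.
Since $|f_{j,\omega}|\leq1$ there, $|b_k|\leq2$. We also use Bernstein's bound
(Trefethen, 2013, Theorem 8.1): if an entire function is bounded by $H$ on the
ellipse $\delta=1-\cos(\theta+\mathrm i\tau)$, $\theta\in\mathbb R$, then
$|b_k|\leq2He^{-k\tau}$.

Take $\tau=A^{1/2}\leq1$ and write $\delta=x+\mathrm iy$ on the ellipse, so that
$x=1-\cos\theta\cosh\tau$ and $y=\sin\theta\sinh\tau$. We have
$\cosh\tau-1\leq A$, $\sinh^2\tau\leq3A/2$ and $\sin^2\theta\leq2(1-\cos\theta)$.
Hence $s=(x+A)/A$ satisfies $s\geq0$ and $y^2\leq3A^2s$. Next,
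\[
|\Phi(x'+\mathrm iy')|=\Bigl|\int_{-\infty}^{x'}\varphi(t+\mathrm iy')\,dt\Bigr|
\leq e^{y'^2/2}\Phi(x')\leq e^{[y'^2-(-x')_+^2]/2}.
\]
So on the ellipse
\[
\log|f_{j,\omega}|\leq L|y|+\frac{L}{2A}\left[y^2-(x-3A)_+^2\right]
\leq LA\left[\sqrt{3s}+\frac{3s}2-\frac{(s-4)_+^2}2\right]\leq12LA,
\]
where the last step uses $\sqrt{3s}\leq(3+s)/2$. Truncating the series at degree
$N_j=13L2^{-j}$ thus causes an error of at most
$2A^{-1/2}e^{-LA}\leq2L^{1/4}e^{-\sqrt L}$ on $[0,2]$.

Let $P$ be the real part of the integral in (\ref{fourier}) with every factor
replaced by its truncation. The errors just found give (ii) for large $J$. The
degree of $P$ in $a_j$ is at most $N_j+N_{j+1}\leq20L2^{-j}$. The sum of the
absolute values of the coefficients is a submultiplicative norm on polynomials
in $a$. The polynomial $1-\delta_j$ has norm at most 3, so by the Chebyshev
recurrence $T_k(1-\delta_j)$ has norm at most $7^k$. Hence $P$ has norm at most
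$\prod_j7^{N_j+1}\leq e^{C_0L}$, which proves (i). $\square$

\subsection{Proof of Theorem \ref{thm:opt}}

Let $\mu_i'=\mu_{2i-1}$ and $\mu_i''=\mu_{2i}$. The definitions give
\begin{equation}
\ell R^2\geq\Gamma^2L,\qquad\ell/n\leq2R/\Gamma,\qquad Bh\geq n/3.\label{sizes}
\end{equation}
Fix a frame $b$ and a level $z\in[-1,2]$. The means
$m_i=\E s_i=2G(\mu_i'-z)-1$ are non-decreasing in $i$. Let $a_j$ be the average of
$m_i/R$ over $I_j$, so that $a_0\leq\dots\leq a_J$. Let $\rho=\rho_b(z)$ be the
maximum of $|m_i|/R$ over $I_0\cup\dots\cup I_J$ and the first index of $I_+$.

Choose a zero $z_b$ of $z\mapsto a_J$ between the extreme values of $\mu_i'$ on
$I_J$. By (\ref{lin}) and monotonicity,
\begin{equation}
|z-z_b|\leq CR\rho,\qquad\max_{i\in I_J}|\mu_i''-z|\leq CR\rho.\label{geo}
\end{equation}
If $\rho\leq1$, then $z$, $z_b$ and the $\mu_i'$, $i\in I_J$, lie within
$CR=o(1)$ of each other. In that case B2 gives
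\begin{equation}
\frac{2|z-z_b|}{M\eta}\leq L|a_J|\leq\frac{2M|z-z_b|}\eta.\label{aJ}
\end{equation}

\emph{Size of the weights.} Two independent uniformly chosen $k$-subsets of $I_j$
share exactly $p$ elements with probability at most $\binom kp(k/|I_j|)^p$. Since
$s_i^2=1$, it follows that
\[
\E U_{j,k}^2\leq\sum_{p=0}^k\binom kp\Bigl(\frac k{|I_j|}\Bigr)^p(\rho R)^{2(k-p)}
=R^{2k}\Bigl(\rho^2+\frac k{|I_j|R^2}\Bigr)^k.
\]
If $k\leq20L2^{-j}$ and $\Gamma^2\geq20$, then $k/(|I_j|R^2)\leq128^j$ by
(\ref{sizes}). The windows are disjoint, and
$\sum_j2^{-j}\log(1+128^j)<\infty$. So Lemma \ref{lem:poly}(i) gives
\[
\|\hat P\|_2\leq e^{C_1L}\max(1,\rho)^{40L},
\]
where $\|\cdot\|_2$ is the root mean square and $C_1\geq C_0$ is an absolute
constant. We set
\[
\gamma=\frac{1-2\alpha}{12C_1},\qquad\text{so that}\qquad e^{2C_1L}\leq n^{(1-2\alpha)/6}.
\]

By monotonicity, the average of $m_i$ over one of $I_-$, $I_+$ has absolute value
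at least $\rho R$. For $\rho>1$, Hoeffding's inequality then gives
$\E\chi\leq e^{-\Gamma^2L\rho^2/8}$. Moreover $\chi$ and $\hat P$ are independent.
Taking $\Gamma^2\geq16(C_1+21)$ and using $\rho\leq e^{\rho^2/2}$, we obtain
\begin{equation}
\|W_b(z)\|_2\leq e^{C_1L}\ \text{ if }\rho\leq1,\qquad
\|W_b(z)\|_2\leq e^{-L\rho^2}\ \text{ if }\rho>1.\label{W2}
\end{equation}
By (\ref{geo}) the set $\{z:\rho\leq1\}$ has measure at most $CR$, and
\begin{equation}
\int_{\{\rho>1\}}\rho^2\|W_b(z)\|_2\,dz\leq e^{-L/2}\int_{-1}^2e^{-\rho^2}dz\leq CRe^{-L/2}.\label{tail}
\end{equation}

\emph{Mean of the weights.} Let $\rho\leq1$. A monomial $\prod_ja_j^{k_j}$ of $P$
is the expected product of the numbers $m_i/R\in[-1,1]$ when $k_j$ indices are
drawn from each $I_j$ with replacement. The quantity
$\E\prod_jR^{-k_j}U_{j,k_j}$ is the same expectation given that no index is
repeated. At most $40L$ indices are drawn, so the two differ by at most
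$(40L)^2/h$. Thus $|\E\hat P-P(a)|\leq e^{C_0L}(40L)^2/h\leq L^{-4}$, and by
Lemma \ref{lem:poly}(ii),
\begin{equation}
\bigl|\E W_b(z)-(\E\chi)\,\Pi(a)\mathcal K(La_J)\bigr|\leq2L^{-4}\qquad\text{if }\rho\leq1.\label{W1}
\end{equation}

Now write $\tilde F(y)-F(y)=\Delta(y)/\Lambda$, where
\[
\Lambda=\frac1{B\eta}\sum_b\int_{-1}^2W_b(z)\,dz,\qquad
\Delta(y)=\frac1{B\eta}\sum_b\int_{-1}^2W_b(z)[Q_b(z,y)-F(y)]\,dz.
\]

\emph{Mean of the denominator.} Call a frame \emph{regular} if $\mu_i'$ increases
by at most $R/(16M)$ over the whole frame, and by at most $4^{-j}R/(2M)$ over
$I_{j-1}\cup I_j$ for each $1\leq j\leq J$. Frames are spaced $h$ apart. So for a
union of consecutive windows with total length $w$, the increase of $\mu_i'$,
averaged over the frames, is at most $w/(Bh)\leq3w/n$. A frame has length at most
$4\ell$. By Markov's inequality and (\ref{sizes}), the proportion of frames which
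are not regular is at most
\[
\frac{3\ell}{nR}\Bigl(64M+4M\sum_{j\geq1}256^{1-j}4^j\Bigr)\leq\frac{500M}\Gamma.
\]
We take $\Gamma\geq1000M$, so that at least half of the frames are regular.

Consider a regular frame and $|z-z_b|\leq\eta/(2M)$. Then
$|m_i|\leq R/8+\eta\leq R/4$ on the whole frame. Hence $\rho\leq1$ and
$\E\chi\geq1-4e^{-\ell R^2/32}\geq1/2$. Also $a_j-a_{j-1}\leq4^{-j}$, so
$\Pi(a)\geq1/2$. By (\ref{aJ}), $L|a_J|\leq1$, so $\mathcal K(La_J)\geq1/2$. The
main term in (\ref{W1}) is non-negative for every frame and level. Together with
(\ref{tail}) this gives
\begin{equation}
\E\Lambda\geq\frac1{16M}-\frac{CR}\eta\left(L^{-4}+e^{-L/2}\right)=\frac1{16M}-o(1).\label{den}
\end{equation}

\emph{Mean of the numerator.} Let $\tau_b$ be the increase of $\mu$ over the
observations $x_i',x_i''$, $i\in I_J$. These windows are disjoint for different
$b$, so the average of the $\tau_b$ is at most $1/B\leq CR/L^2$. If $\rho\leq1$,
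then $\tau_b\leq CR$, and for $i\in I_J$
\[
|\mu_i''-z|^{1+\alpha}\leq(|z-z_b|+\tau_b)^{1+\alpha}
\leq C\left(|z-z_b|^{1+\alpha}+R^\alpha\tau_b\right).
\]
In the same case (\ref{aJ}) gives $\mathcal K(La_J)\leq C(1+|z-z_b|/\eta)^{-4}$.
The variables $W_b(z)$ and $Q_b(z,y)$ are independent. So (\ref{second}),
(\ref{geo}), (\ref{tail}) and (\ref{W1}) show that the $b$th integral in
$\Delta(y)$ has mean at most
\[
C\eta\left(\eta^{1+\alpha}+R^\alpha\tau_b\right)+CR^{2+\alpha}\left(L^{-4}+e^{-L/2}\right)
\]
in absolute value. Averaging over $b$ and using $R=L\eta$, we get for every
$y\geq0$
\begin{equation}
|\E\Delta(y)|\leq C\eta^{1+\alpha}\leq Cr_n.\label{num}
\end{equation}

\emph{Variances.} By B2 and (\ref{geo}),
$\|Q_b(z,y)-F(y)\|_2\leq h^{-1/2}+CR\rho$. Also $R\leq Ch^{-1/2}$. By Minkowski's
inequality, (\ref{W2}) and (\ref{tail}), the $b$th integrals in $\Lambda$ and in
$\Delta(y)$ have root mean squares at most $CRe^{C_1L}$ and
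$CRe^{C_1L}h^{-1/2}$. Frames with $|b-b'|\geq4L^2$ use disjoint observations.
Hence
\begin{equation}
\mathrm{var}\,\Lambda\leq\frac{CL^4e^{2C_1L}}B\to0,\qquad
\mathrm{var}\,\Delta(y)\leq\frac{CL^4e^{2C_1L}}n\leq r_n^2\,n^{-(1-2\alpha)/7},\label{var}
\end{equation}
where we used $B\geq cn^{1/3}$ and the choice of $\gamma$.

\emph{Conclusion.} There are $O(\log^2n)$ multiples $y$ of $r_n$ with
$|y-q|\leq2r_n\log^2n$. By (\ref{den})--(\ref{var}) and Chebyshev's inequality,
with probability tending to one $|\tilde F(y)-F(y)|\leq Cr_n$ at all of them. By
Theorem \ref{thm:mad}(a), $\hat q_n-q=O_P(r_n\log n)$. So, with probability
tending to one, every candidate for $\tilde q_n$ is one of these multiples, and
some candidate lies within $r_n$ of $q$. On these events (\ref{inv}) gives first
$|F(\tilde q_n)-1/2|\leq Cr_n$ and then $|\tilde q_n-q|\leq Cr_n$. All the bounds
are uniform over $\mathcal P_\alpha$. $\square$

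\bigskip
\noindent{\Large\textbf{References}}\bigskip

\noindent Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of
the residual distribution. \emph{Scand.\ J.\ Statist.}, \textbf{28}, 549--567.

\noindent \'Alvarez, E.E. and Yohai, V.J. (2011). M-estimators for isotonic
regression. arXiv:1105.5065.

\noindent Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional.
\emph{Ann.\ Statist.}, \textbf{39}, 1012--1041.

\noindent Ghement, I.R., Ruiz, M. and Zamar, R.H. (2008). Robust estimation of
error scale in nonparametric regression models.
\emph{J.\ Statist.\ Plann.\ Inference}, \textbf{138}, 3200--3216.

\noindent Hoeffding, W. (1963). Probability inequalities for sums of bounded
random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, \textbf{58}, 13--30.

\noindent Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the
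$L_r$ norm of a regression function. \emph{Probab.\ Theory Related Fields},
\textbf{113}, 221--253.

\noindent Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in
shape-restricted regression. \emph{Ann.\ Statist.}, \textbf{28}, 1083--1104.

\noindent M\"osching, A. and D\"umbgen, L. (2020). Monotone least squares and
isotonic quantiles. \emph{Electron.\ J.\ Stat.}, \textbf{14}, 24--49.

\noindent M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2004). Estimating the
error distribution function in nonparametric regression. Technical report,
arXiv:1810.01645.

\noindent Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of
variance in nonparametric regression with random design.
\emph{Ann.\ Statist.}, \textbf{48}, 3589--3618.

\noindent Trefethen, L.N. (2013). \emph{Approximation Theory and Approximation
Practice}. SIAM, Philadelphia.

\noindent Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on
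variance function estimation in nonparametric regression.
\emph{Ann.\ Statist.}, \textbf{36}, 646--664.

\noindent Wang, Y. and Huang, J. (2002). Limiting distribution for monotone median
regression. \emph{J.\ Statist.\ Plann.\ Inference}, \textbf{107}, 281--287.

\end{document}
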